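\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\KB}{\mathit{KB}}
\newcommand{\QF}{\mbox{0-RFOL}^{\neq}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Tight lower complexity bounds for approximate lifted inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifted inference aims to compute probabilities in relational models in time polynomial in the domain size. Jaeger showed that, unless NETIME $=$ ETIME, this cannot be achieved even approximately for weighted formulas without quantifiers, functions and equality. His argument uses hard constraints and weights that grow exponentially with the domain, and it bounds neither the number of variables nor the signature. Later lower bounds for three-variable formulas of this kind concern exact counting and use negative weights. In this paper we construct one fixed list of soft clauses, with three variables and a single binary relation symbol besides unary and nullary ones, for which inference is hard to approximate within any additive error below $1/2$. All clauses have the same weight, which may be any constant greater than $1$. A second list, with more variables, does the same with one binary symbol and no other symbol. Both restrictions are optimal, since two-variable models and monadic models are tractable. We also determine the exact complexity assumption involved. Either list admits polynomial approximation if and only if all first-order knowledge bases do, and if and only if postselected probabilistic polynomial time can be simulated deterministically on unary inputs.
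\end{abstract}

\section{Introduction}

Probabilistic logic models, such as Markov logic networks \cite{RD06}, define a distribution on the relational structures over any finite domain by means of a few weighted formulas. Lifted inference techniques try to exploit the symmetry of such a description. Following Van den Broeck \cite{VdB11}, one considers them successful if, for a fixed model and query, their running time is polynomial in the domain size $n$. This goal is attained for all models with two logical variables \cite{VdB11,VMD14}.

A general limit was established by Jaeger \cite{Jae15}, extending \cite{Jae00}. If NETIME $\neq$ ETIME, then for formulas without quantifiers, functions and equality, no algorithm approximates probabilities within $0.2$ in time polynomial in $n$ and in the bit length of the weights. The reduction changes the weights with $n$, and so it does not identify any single knowledge base as hard. Jaeger points out that approximate algorithms in particular might escape the theorem for this reason. He also raises the question of how much can be gained by limiting the number of variables or the signature.

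Subsequent work has clarified the situation for \emph{exact} inference. Beame, Van den Broeck, Gribkoff and Suciu \cite{BVGS15} found a three-variable sentence whose model counting problem is $\#\mathrm P_1$-complete. Kuusisto and Lutz \cite{KL18} classified the quantifier prefixes, and Ku\v{z}elka \cite{Kuz26} recently proved hardness for one variable and two unary functions. To carry such results over to formulas without quantifiers and equality, one eliminates existential quantifiers with negative weights \cite{VMD14}, and equality by interpolation over varying weights \cite[Lemmas 3.3 and 3.5]{BVGS15}; see also \cite[Remark 3]{Kuz26}. Both steps rely on exact cancellation, and they give no information on approximating a probability up to a constant error.

In this paper we show that approximate inference is hard for one fixed list of equality-free clauses in \emph{three variables}, with only \emph{one binary relation} and otherwise unary and nullary symbols. There are no hard constraints. All clauses carry one weight $w>1$, which does not depend on $n$ and may be arbitrarily close to $1$. The bound holds for every error below $1/2$. With more variables, a single binary symbol suffices as the entire signature. This gives the exact boundary of tractability for each of Jaeger's two restrictions. Moreover, our main result, Theorem~\ref{thm:main}, is an equivalence. It replaces NETIME $\neq$ ETIME by a consequence of that assumption which is both necessary and sufficient for the lower bound.

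When variables are unlimited, the dependence of the weights on $n$ is easy to remove: $j$ unused variables turn a weight $w$ into $w^{n^j}$. The main work lies in the three-variable case, where this device is not available. There, violating a ground clause costs only a constant factor, and the many slightly incorrect interpretations could outweigh the correct ones. We arrange that every vertex of a computation is represented by about $\sqrt n$ domain elements, and we prove that the distribution concentrates on exact representations of this kind.

Several ingredients are adapted from earlier work. Simulating a universal machine by model counting follows \cite{BVGS15}. Encodings of computations by unary functions are due to Grandjean \cite{Gra90} and, for counting, Ku\v{z}elka \cite{Kuz26}. Reductions of spectra to one binary relation appear in \cite{DR96,KT18}, and a binary counter that reads the size of a grid is used in \cite{GI13}. Rewarding witnesses and penalizing false equalities are ideas of \cite{Jae15}. Our concentration proof is an energy--entropy argument in the manner of Peierls \cite{Pei36}. Li and Liu \cite{LL26} encode computations in blow-ups of hypergraphs, for undecidability results on Tur\'an densities.

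Section~\ref{sec:models} fixes the framework. Section~\ref{sec:post} introduces the complexity assumption and a normal form for computations. Section~\ref{sec:results} contains the lower bounds, and Section~\ref{sec:discuss} draws some consequences. The two longer proofs are in the appendix.

\section{Weighted Feature Models}
\label{sec:models}

We use the framework of \cite{Jae15}. A knowledge base $\KB$ is a finite list of first-order formulas $\phi_i$ with weights $w_i\ge0$. Let $I$ be an interpretation over $D_n=\{1,\dots,n\}$, and let $\#(\phi,I)$ be the number of assignments to the free variables of $\phi$ that satisfy it in $I$. Then
\[
P_{\KB,n}(I)=\frac1{Z_n}\prod_i w_i^{\#(\phi_i,I)},
\]
where $0^0=1$ and the partition function $Z_n$ normalizes the distribution. An \emph{$\epsilon$-approximation} of a probability is a number within additive distance $\epsilon$ of it. Knowledge base and query are fixed, and running time is measured in terms of $n$.

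The fragment $\QF$ consists of the formulas without quantifiers, function symbols, constants and equality. For a list $\Phi$ of $\QF$ clauses, repetitions allowed, $\Phi(w)$ denotes the knowledge base that gives every clause the weight $w$. This is a Markov logic network in the original sense of \cite{RD06}. Queries are ground atoms, such as $a()$ or $T(1,1)$. By symmetry, the latter can be read as $T(c,c)$ for a constant $c$ not occurring in $\KB$.

It will be convenient to specify distributions by energies. A \emph{$k$-variable energy} is a function
\[
H(I)=\sum_i c_i\,\#(\phi_i,I)+c(n),
\]
where the $c_i$ are fixed integers and the $\phi_i$ are finitely many $\QF$ formulas with at most $k$ variables each. Multiplying a count by $n$ costs one additional variable, which can be inserted through a tautology.

\begin{lemma}\label{lem:clauses}
For every $k$-variable energy $H$ there is a list $\Phi$ of $\QF$ clauses over the same signature, with at most $k$ variables each, such that $P_{\Phi(w),n}(I)$ is proportional to $w^{-H(I)}$ for all $w>0$ and all $n$.
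\end{lemma}

\begin{proof}
Replacing $\phi_i$ by $\neg\phi_i$ and adjusting $c(n)$ where necessary, assume $c_i>0$. Write $\phi_i$ as a disjunction of mutually exclusive conjunctions of literals, each of which decides all atoms in the variables of $\phi_i$. Put $c_i$ copies of the negation of each conjunction into $\Phi$. The number of satisfied ground clauses is then $-H(I)$ plus a function of $n$.
\end{proof}

\section{Postselection and Complexity}
\label{sec:post}

The class ETIME consists of the sets of binary numbers decidable in time $2^{O(\ell)}$ on inputs of length $\ell$. Equivalently, membership of $\nu$ is decidable in time polynomial in $\nu$. The nondeterministic and bounded-error probabilistic versions are NETIME and BPETIME.

\begin{definition}
A \emph{postselecting machine} $M$ is a probabilistic Turing machine that, on input $\nu\in\mathbb N$, always halts in time polynomial in $\nu$ with one of the outcomes \emph{yes}, \emph{no} and \emph{fail}. Unless it fails with probability $1$, we put
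\[
\rho_M(\nu)=\Pr[\text{yes}\mid\text{not fail}].
\]
\end{definition}

The following statement will turn out to be equivalent to the feasibility of approximate lifted inference.
\begin{description}
\item[(P)] For every postselecting machine $M$ there is a deterministic algorithm, polynomial in $\nu$, that accepts if $\rho_M(\nu)\ge2/3$ and rejects if $\rho_M(\nu)\le1/3$.
\end{description}
This is the unary promise version of the collapse to P of the class $\mathrm{BPP}_{\mathrm{path}}$, also called PostBPP, which was studied by Han, Hemaspaandra and Thierauf \cite{HHT97}. The next lemma is their argument for $\mathrm{NP}\subseteq\mathrm{BPP}_{\mathrm{path}}$ in our setting.

\begin{lemma}\label{lem:P}
(P) implies $\mathrm{NETIME}=\mathrm{BPETIME}=\mathrm{ETIME}$.
\end{lemma}

\begin{proof}
For BPETIME, use a machine that never fails. For a set in NETIME, let membership of $\nu$ have witnesses of polynomial length $p=p(\nu)$. The machine tosses a coin. On heads it draws a random string of length $p$, says yes if this is a witness, and fails otherwise. On tails it says no with probability $2^{-p-1}$ and fails otherwise. Then $\rho_M(\nu)\ge2/3$ for members, and $\rho_M(\nu)=0$ for non-members.
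\end{proof}

In place of the spectra used in \cite{Jae15}, our reductions start from proportions of models in a class of sparse graphs.

\begin{definition}
A \emph{layered specification} consists of:
\begin{itemize}
\item a finite set $\Gamma$ of colours, each assigned to one of the layers $1,\dots,d$;
\item a set $\Lambda$ of ordered pairs of layers that contains all pairs $(i,i)$;
\item a Boolean combination $\psi(x,y,z)$ of a proposition $a()$, tests of the colours of $x,y,z$, and atoms $R(v,v')$ for two different variables $v,v'\in\{x,y,z\}$.
\end{itemize}
A \emph{layered graph} on a nonempty finite set consists of a colouring, a truth value for $a()$, and a binary relation $R$, subject to the following condition. Let $L_i$ be the set of vertices with a colour of layer $i$. A vertex $x\in L_i$ has exactly one $R$-successor $p_j(x)$ in $L_j$ if $(i,j)\in\Lambda$, it has none in $L_j$ otherwise, and $p_i(x)=x$.

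The graph is a \emph{model} if $\psi$ holds for all triples of vertices. If there are models on $D_m$, then $\mu(m)$ denotes the proportion of them in which $a()$ is true.
\end{definition}

Call $m$ \emph{admissible} if $m=ds^6$ for an integer $s\ge1$.

\begin{proposition}\label{prop:spec}
There is a layered specification with the following properties.
\begin{enumerate}
\item[(a)] If $(i,j),(j,i)\in\Lambda$, then in every model $R$ is symmetric between $L_i$ and $L_j$.
\item[(b)] The number of vertices of every model is admissible.
\item[(c)] For every postselecting machine $M$ there is a polynomial-time computable function $m(\nu)$ with admissible values, $\nu\le m(\nu)\le\mathrm{poly}(\nu)$, such that $\mu(m(\nu))$ and $\rho_M(\nu)$ are equal or both undefined.
\end{enumerate}
\end{proposition}

The proof is given in the appendix. We fix this specification for the rest of the paper. By adding colours that $\psi$ forbids, we may assume that $|\Gamma|\ge4$ and that $|\Gamma|+1$ is a power of two.

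\section{Complexity Results}
\label{sec:results}

We construct two knowledge bases whose query probabilities track $\mu(m)$. The first uses many variables and serves as an introduction to the method. The second uses three. We then derive the lower bounds and their converse.

\subsection{Base Result: the Single-Relation Case}

\begin{theorem}\label{thm:one}
There is a list $\Phi_1$ of $\QF$ clauses whose only symbol is a binary relation $T$, such that for all $w>1$, all $m$ for which $\mu(m)$ is defined, and $n=m+|\Gamma|$,
\[
|P_{\Phi_1(w),n}(T(1,1))-\mu(m)|\le 2^{n^2}w^{-n^3}.
\]
\end{theorem}

\begin{proof}
Write $x\to y$ for the formula $T(x,y)\leftrightarrow T(x,x)$, and $x\approx y$ for $(x\to y)\wedge(y\to x)$. The relation $\to$ is reflexive. Choosing $T$ amounts to choosing independently a reflexive relation $\to$ and the truth values of the atoms $T(x,x)$. The integer $\#(x\approx y,I)-n$ is nonnegative, and it vanishes exactly if $\approx$ is the identity. We use $\approx$ in place of equality below.

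Let $\Gamma=\{1,\dots,g\}$. A tuple $(v_1,\dots,v_g)$ of distinct elements is a \emph{marker} if the arcs between its distinct elements are exactly those of the cycle $v_1\to v_2\to\dots\to v_g\to v_1$ and the chord $v_1\to v_3$. Relative to a marker, an element $x$ outside it is given colour $\gamma$ if $v_\gamma\to x$. We read $R(x,y)$ as saying that the layers of $x$ and $y$ form a pair in $\Lambda$, and that $x\to y$ or $y\to x$. We read $a()$ as $T(x,x)$. Consider three conditions.
\begin{enumerate}
\item There is exactly one marker.
\item All atoms $T(x,x)$ have the same truth value. For every marker, each outside element has exactly one arc from the marker and no arc to it. Each arc between distinct outside elements leads from a lower to a higher layer, and these layers form a pair of $\Lambda$ in some order. All triples of outside elements satisfy $\psi$.
\item For every marker, every $(i,j)\in\Lambda$ and every outside $x$ in layer $i$, exactly one outside $y$ in layer $j$ satisfies $R(x,y)$.
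\end{enumerate}
Condition 2 is universal, so it says that certain counts $\#(\phi,I)$ vanish. Conditions 1 and 3 say that sums of the form
\[
\sum_{\bar x:\ \alpha(\bar x)}\bigl(|\{\bar y:\beta(\bar x,\bar y)\}|-1\bigr)^2
\]
vanish, with $\alpha,\beta$ in $\QF$. Expanding the square shows that such a sum is an energy. Let $J$ be the sum of all these nonnegative energies and of $\#(x\approx y,I)-n$.

If $J=0$, then $T$ determines a marker and a model on the other $m$ elements, and it is determined by them. Conversely, take any tuple of $g$ distinct elements and any model on the rest. Make the tuple a marker and attach the colours. Join distinct outside elements that are $R$-related in some direction by an arc from the lower to the higher layer, and give all atoms $T(x,x)$ the value of $a()$. By Proposition~\ref{prop:spec}(a), the above reading returns the relation $R$. All directed cycles other than loops lie inside the chosen tuple, and the cycle with its chord has no nontrivial automorphism. So the marker is unique, and $J=0$.

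Thus $T(1,1)$ holds in the proportion $\mu(m)$ of the interpretations with $J=0$. Apply Lemma~\ref{lem:clauses} to $n^3J$. Interpretations with $J=0$ have weight $1$, and all others together have weight at most $2^{n^2}w^{-n^3}$.
\end{proof}

\subsection{The Three-Variable Case}
\label{sec:three}

The factor $n^3$ in the last proof made a single violation more expensive than the total number of interpretations could compensate. With three variables we have to obtain the amplification from the structure itself. Our plan is to replace each of the $m$ vertices of a model by $m$ indistinguishable copies, so that a violation of $\psi$ is repeated $m^3$ times. The clauses have to force this arrangement, and they have to tie the number $m$ to the domain size.

The signature consists of $R$, $a()$, and $\log_2(|\Gamma|+1)$ unary symbols. The unary symbols give each element either a colour in $\Gamma$ or the one remaining code. Let $V=L_1\cup\dots\cup L_d$ be the set of coloured elements, and $B$ the set of the others. Put
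\[
U=\{x\in B:\neg R(x,x)\},\qquad u=|U|.
\]
The set $U$ will serve as a yardstick for the number of copies. An $R$-arc is \emph{licensed} if it leads from $L_i$ to $L_j$ for some $(i,j)\in\Lambda$. An unlicensed arc is either a loop in $B$ or joins two different elements. In the second case we call it \emph{stray}, and we let $e$ be the number of stray arcs. There are $|B|-u+e$ unlicensed arcs in all.

We analyze the domain sizes $n=2m^2$. Write $|B|=m^2+b$, so that $|V|=m^2-b$. The first part of the energy is
\begin{align}
H_1&=2u^3+3n(|B|-u+e)+n(|B|-|V|)^2-3nm^2+4m^3\notag\\
&=2(u-m)^2(u+2m)+3ne+n(4b^2+3b).\label{eq:H1}
\end{align}
The first line shows that $H_1$ is a three-variable energy, its last two terms depending on $n$ only. Since $4b^2+3b\ge|b|$ for integers $b$, the second line shows that $H_1\ge0$, with equality exactly if $u=m$ and $e=b=0$.

For $y\in L_j$ let $E(y)=\{z\in L_j:R(y,z)\}$. This set is meant to be the class of copies of $y$. For $A\subseteq L_j$ we measure how far $A$ is from being a class of size $u$ by
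\begin{equation}\label{eq:kappa}
\kappa(A)=(|A|-u)^2+\sum_{y\in A}|A\sd E(y)|+\sum_{y\in L_j\setminus A}|A\cap E(y)|.
\end{equation}
A \emph{slot} is a pair $(x,j)$ with $x\in L_i$ and $(i,j)\in\Lambda$. Let $A_{x,j}=\{y\in L_j:R(x,y)\}$, so that $A_{x,i}=E(x)$. Define
\[
H_2=\sum_{\text{slots }(x,j)}\kappa(A_{x,j}).
\]
This is also a three-variable energy. With brackets denoting truth values, the first term of $\kappa(A)$ equals
\[
\sum_{y,z}([y\in A]-[y\in U])([z\in A]-[z\in U]).
\]
For $A=A_{x,j}$, the other two terms count the pairs $y,z\in L_j$ for which exactly two of $R(x,y)$, $R(x,z)$, $R(y,z)$ hold.

Next, let $H_3$ be the number of triples $(x,y,z)\in V^3$ such that $y\in E(x)$ and either $x,y$ differ in colour or $R(x,z),R(y,z)$ differ in truth value. Let $H_4$ be the number of triples in $V^3$ that violate $\psi$. Finally, put
\[
H=H_1+H_2+H_3+H_4,
\]
and let $\Phi_3$ be the list of clauses that Lemma~\ref{lem:clauses} provides for $H$. It does not depend on $n$.

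Call $I$ a \emph{ground state} if $H(I)=0$. Ground states can be built as follows. Partition $D_n$ into $m$ classes of size $m$, a set $U$ of size $m$, and a set $B\setminus U$ of size $m^2-m$. Choose a model $G$ whose vertices are the classes. Let the elements of the classes inherit their colours and arcs from $G$, take $a()$ from $G$, and add a loop at each element of $B\setminus U$. We call the result a \emph{blow-up} of $G$.

\begin{lemma}\label{lem:ground}
For $n=2m^2$, the ground states are exactly the blow-ups of models with $m$ vertices. If there are any, then $a()$ holds in the proportion $\mu(m)$ of them.
\end{lemma}

\begin{proof}
All four terms vanish on a blow-up. Conversely, $H_1=0$ gives $u=m$, $|V|=m^2$ and $e=0$. From $\kappa(E(x))=0$ we get $|E(x)|=m$. We also get $x\in E(x)$, because otherwise $y=x$ would contribute to the last sum in (\ref{eq:kappa}), and $E(y)=E(x)$ for all $y\in E(x)$. So the sets $E(x)$ partition $V$ into $m$ classes of size $m$. By $\kappa(A_{x,j})=0$, each $A_{x,j}$ is a class. By $H_3=0$, elements of one class have the same colour and the same successors. The classes therefore form a layered graph, which is a model because $H_4=0$.

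Each ground state arises from exactly $m!$ pairs consisting of a partition with numbered classes and a model on $D_m$. This gives the second claim.
\end{proof}

\begin{theorem}\label{thm:three}
For every $w>1$ there is $c>0$ such that, for all sufficiently large $m$ for which $\mu(m)$ is defined and for $n=2m^2$, the ground states have total probability at least $1-2^{-cm}$ under $P_{\Phi_3(w),n}$. In particular,
\[
|P_{\Phi_3(w),n}(a())-\mu(m)|\le2^{-cm}.
\]
\end{theorem}

The proof is in the appendix. It cannot rest on an energy gap alone: giving up the yardstick altogether, by taking $u=0$, costs only $4m^3=O(n^{3/2})$ in $H_1$, whereas there are more than $2^{n^2}$ interpretations. Instead we show that interpretations of energy $h$ have descriptions of length $o(h)$. For large $h$ this follows because layered graphs are sparse. For small $h$ we describe the interpretation by its differences from a ground state.

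\subsection{The Exact Complexity Assumption}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $w>1$ be rational and let $0<\epsilon<1/2$. The following are equivalent.
\begin{enumerate}
\item[(i)] $P_{\Phi_3(w),n}(a())$ can be $\epsilon$-approximated in time polynomial in $n$.
\item[(ii)] $P_{\Phi_1(w),n}(T(1,1))$ can be $\epsilon$-approximated in time polynomial in $n$.
\item[(iii)] For every first-order knowledge base $\KB$ with rational weights and all sentences $\chi,\eta$, the probability $P_{\KB,n}(\chi\mid\eta)$, whenever it is defined, can be $1/q$-approximated in time polynomial in $n$ and $q$.
\item[(iv)] (P) holds.
\end{enumerate}
In particular, all of them are false if $\mathrm{NETIME}\neq\mathrm{ETIME}$, and also if $\mathrm{BPETIME}\neq\mathrm{ETIME}$.

The four statements are also equivalent when bounded-error randomized algorithms are allowed in each. They then imply $\mathrm{NETIME}\subseteq\mathrm{BPETIME}$.
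\end{theorem}

\begin{proof}
Clearly (iii) implies (i) and (ii). For the other implications we use repetition. Run a postselecting machine $M$ several times independently, and fail if any run fails. Conditioned on not failing, the answers are independent, and each is yes with probability $\rho_M$.

Assume (i) or (ii), and let $M$ be given. Put $\delta=(1/2-\epsilon)/3$. A majority vote over a constant number of runs gives a machine $M'$ with $\rho_{M'}\ge1-\delta$ when $\rho_M\ge2/3$, and $\rho_{M'}\le\delta$ when $\rho_M\le1/3$. Take the function $m(\nu)$ of Proposition~\ref{prop:spec} for $M'$. Run the approximation algorithm at $n=2m(\nu)^2$ or at $n=m(\nu)+|\Gamma|$, respectively. By Theorem~\ref{thm:three} or Theorem~\ref{thm:one}, for all large $\nu$ with $\rho_M(\nu)$ defined, the output is within $\epsilon+\delta$ of $\rho_{M'}(\nu)$. Since $\epsilon+2\delta<1/2$, comparing the output with $1/2$ separates the two cases. The finitely many remaining inputs are stored in a table. This proves (iv).

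Assume (iv), and let $\KB,\chi,\eta$ be given. Multiplying the weights of all interpretations over $D_n$ by one common denominator turns them into integers $W(I)\le2^{p(n)}$, for some polynomial $p$. Encode each interpretation by exactly one bit string, of a polynomial length depending only on $n$. On input $n$, the machine $M$ draws a random string of this length and a random integer $0\le r<2^{p(n)}$. It fails unless the string encodes an interpretation $I$ with $I\models\eta$ and $r<W(I)$. If it does not fail, it says yes exactly when $I\models\chi$. Then
\[
\rho:=\rho_M(n)=P_{\KB,n}(\chi\mid\eta).
\]
A second machine takes a triple $(n,q,j)$, encoded as one number by a polynomial pairing function. It runs $M$ on $n$ a total of $9q^2$ times, fails if any run fails, and otherwise says yes exactly if the frequency of yes is at least $j/(3q)$. By Chebyshev's inequality, its conditional probability of yes is at least $3/4$ if $\rho\ge(j+1)/(3q)$, and at most $1/4$ if $\rho\le(j-1)/(3q)$. Apply the algorithm supplied by (P) for $j=0,\dots,3q$. Let $j^*$ be the largest accepted value, or $0$ if there is none. Then $|\rho-j^*/(3q)|\le2/(3q)$, which proves (iii).

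The same reductions apply to randomized algorithms after reducing their error probability by repetition. The stated consequences follow from Lemma~\ref{lem:P} and its proof.
\end{proof}

\section{Tractable Fragments, Hard Constraints, and Sampling}
\label{sec:discuss}

Theorem~\ref{thm:main} locates the limit of approximate lifted inference both for restrictions on the variables and for restrictions on the signature.

\begin{corollary}
Assume that (P) fails, and let $0<\epsilon<1/2$. Consider $\QF$ knowledge bases with positive rational weights, and ground atoms as queries.
\begin{enumerate}
\item All knowledge bases with at most $k$ variables per formula and symbols of arity at most $r$ admit polynomial $\epsilon$-approximation if and only if $k\le2$ or $r\le1$.
\item All knowledge bases over a given finite relational signature admit polynomial $\epsilon$-approximation if and only if every symbol has arity at most $1$.
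\end{enumerate}
\end{corollary}

\begin{proof}
The negative statements follow from $\Phi_3$ and $\Phi_1$. A symbol $T'$ of higher arity can replace $T$ through the atoms $T'(x,y,\dots,y)$.

For two variables, the weighted model count of any fixed sentence, and hence the partition function, is computable in polynomial time \cite{VdB11,VMD14}; see \cite[Appendix C]{BVGS15}. The probability of a ground atom on at most two elements follows by symmetry from the expected number of true atoms of its form. This expectation is obtained by interpolation in one additional weight. Ground atoms on more than two elements are unconstrained and have probability $1/2$.

For monadic signatures, the weight of an interpretation depends only on the nullary atoms and on the number of elements of each unary type. One can sum over the polynomially many possibilities.
\end{proof}

The lower bound also applies to models without any numerical weights. For each entry $C$ of $\Phi_3$, take a new ternary symbol $T_C$, and form the sentence
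\[
\forall x,y,z\ \bigwedge_C\bigl(T_C(x,y,z)\to C\bigr).
\]
An interpretation $I$ of the old symbols has $\prod_C2^{\#(C,I)}$ expansions that satisfy it. So the proportion of its models in which $a()$ holds is $P_{\Phi_3(2),n}(a())$. Unless (P) holds, this proportion cannot be approximated in polynomial time, although the sentence is universal, equality-free, and has only three variables.

Sampling is limited in the same way. A polynomial-time sampler for $\Phi_3(w)$ with total variation error at most some constant below $1/2$ would give a randomized algorithm as in Theorem~\ref{thm:main}(i). It would therefore imply $\mathrm{NETIME}\subseteq\mathrm{BPETIME}$.

Finally, for rational $w>1$, the partition function of $\Phi_3(w)$ cannot be approximated within a factor $2^n$ in polynomial time, unless NETIME $=$ ETIME. To see this, take a machine that says yes on finding a witness and fails otherwise, and let $m=m(\nu)$ and $n=2m^2$. Up to an explicitly known factor, $Z_n$ equals $\sum_Iw^{-H(I)}$. If a witness exists, this sum is at least $1$. Otherwise there is no ground state. Lemmas~\ref{lem:high} and~\ref{lem:low} in the appendix then bound the sum, for large $m$, by $\sum_{h\ge m^{5/2}}w^{-h/2}<4^{-n}$.

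\section{Conclusion}

Approximate lifted inference for a single Markov logic network, with three variables, one binary relation and one constant weight, is as hard as approximate inference for all first-order knowledge bases together. It is polynomial exactly if (P) holds. Two combinations of restrictions are not covered by our constructions. One is three variables with a binary symbol and no other symbols. The other is three variables with hard constraints only and no symbol of arity above two.

\appendix
\section{Proofs}

\subsection*{Proof of Proposition~\ref{prop:spec}}

We first construct a sentence $\Theta=\forall x\,\theta(x)$, where $\theta$ is quantifier-free and uses equality, unary functions, unary predicates, a constant $o$, and $a()$. We then translate $\Theta$ into a layered specification.

\paragraph{A universal machine.}
Let $\mathcal U$ be the following probabilistic machine. It has one tape, infinite to the right, never moves off the left end, and tosses a fair coin at every step. Halting configurations are repeated forever. Its input is a number $k\ge1$ in binary, least significant digit first. If $k$ is not a cube, it fails. If $k=s^3$, it computes the unique representation
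\[
s=2^e\bigl(2(b^2+\nu)+1\bigr),\qquad e,b\ge0,\quad 0\le\nu\le2b,
\]
and simulates the $e$-th probabilistic machine on input $\nu$, with the same outcome. Coins not needed by the simulated machine are ignored.

If $e$ is the index of a postselecting machine $M$, the running time of $\mathcal U$ is bounded by a polynomial in $\nu+\log k$. Choose $b=(\nu+2)^c$ for a sufficiently large constant $c$, and call the resulting input $k(\nu)$. It is polynomially bounded in $\nu$. On this input $\mathcal U$ always halts in fewer than $k(\nu)$ steps, with the same distribution of outcomes as $M$ on $\nu$.

\paragraph{A torus.}
Take function symbols $r,t,r^-,t^-,X,Y$ and a predicate $L$, and abbreviate $r(t(x))$ by $\delta x$. Require for all $x$:
\begin{align}
&r^-rx=x,\qquad t^-tx=x,\label{eq:t1}\\
&Xrx=\delta Xx,\quad Yrx=Yx,\quad Xtx=Xx,\quad Ytx=\delta Yx,\label{eq:t2}\\
&XXx=YXx=Xx,\qquad XYx=YYx=Yx,\label{eq:t3}\\
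&(Xx=o\wedge Yx=o)\leftrightarrow x=o,\label{eq:t4}\\
&L(x)\to Xx\ne Yx,\qquad L(rx)\leftrightarrow\bigl(Xrx\ne o\wedge(L(x)\vee Xx=Yx)\bigr).\label{eq:t5}
\end{align}
For every $k\ge1$ these axioms hold in $\mathbb Z_k^2$, with $r,t$ the two unit shifts, $o=(0,0)$, $X(i,j)=(i,i)$, $Y(i,j)=(j,j)$, and $L=\{(i,j):0\le j<i<k\}$.

Up to isomorphism there are no other finite models. Indeed, $r,t,\delta$ are permutations by (\ref{eq:t1}). Let $v$ be a value of $X$ or $Y$. By (\ref{eq:t2}) and (\ref{eq:t3}), $Xr^jv=\delta^jv$ and $Yr^jv=v$ for all $j\ge0$. If the $\delta$-cycle of $v$ avoided $o$, the second part of (\ref{eq:t5}) would give $L(r^jv)$ for all $j\ge1$. Taking $j$ to be the length of the cycle contradicts the first part. So all values of $X$ and $Y$ lie on the cycle of $o$, which we identify with $\mathbb Z_k$. The map $x\mapsto(Xx,Yx)$ turns $r$ and $t$ into the unit shifts of $\mathbb Z_k^2$. As $r$ and $t$ are permutations, all its fibres have the same size, which is $1$ by (\ref{eq:t4}). It is thus a bijection. This determines the functions, and (\ref{eq:t5}) then determines $L$.

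These models have no nontrivial automorphisms, so there are $(k^2)!$ of them on $D_{k^2}$. At a point $x=(i,j)$, we can refer to its neighbours using $r,t,r^-,t^-$. We can also test $i=0$ by $Xx=o$, test $i=k-1$ by $Xrx=o$, and do likewise for $j$.

\paragraph{A computation.}
Add predicates $N,C,F$ with the following axioms, where $N'$ abbreviates the exclusive or of $N$ and $C$:
\begin{align*}
&\neg N(i,0), && N(i,j+1)\leftrightarrow N'(i,j)\quad(j<k-1),\\
&C(0,j), && C(i+1,j)\leftrightarrow C(i,j)\wedge N(i,j)\quad(i<k-1),
\end{align*}
\[
F(i,j)\leftrightarrow N'(i,j)\vee\bigl(i<k-1\wedge F(i+1,j)\bigr).
\]
They have a unique solution. In row $k-1$, the predicate $N'$ gives the binary digits of $k$, and $F$ marks the positions up to the leading digit.

Further predicates give each point exactly one label. A label is a tape symbol of $\mathcal U$, or a triple consisting of a tape symbol, a state and a coin value. Row $0$ is required to be the initial configuration on input $k$, which it reads from row $k-1$ through $t^-$. For $j<k-1$, the label of $(i,j+1)$ must follow from the labels of $(i-1,j),(i,j),(i+1,j)$ by the transition rule, with blanks substituted beyond the boundary. The coin value at the head is left free in every row. The head cannot leave the $k$ cells within $k-1$ steps, so the labellings correspond bijectively to the sequences of $k$ coin values. Finally, require that the state in row $k-1$ is yes and $a()$ is true, or that it is no and $a()$ is false.

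Let $\Theta$ be the conjunction of all these axioms. Its models on $D_{k^2}$ with $a()$ true number $(k^2)!\,2^k$ times the probability that $\mathcal U$ says yes on $k$ within $k-1$ steps. The same holds for $a()$ false and the outcome no. In particular, every finite model has size $s^6$ for some $s$.

\paragraph{Flattening.}
Treat $o$ as a function symbol applied to $x$ that is required to be constant. Replace equations between identical terms by \emph{true}. Introduce a function symbol $[\tau]$ for each term or subterm $\tau$ of $\theta$, a further function symbol $\iota$, and a predicate $P_\alpha$ for each atom $\alpha\ne a()$ of $\theta$. The models of $\Theta$ correspond bijectively to the structures in which, for all $x$:
\begin{enumerate}
\item[(N1)] $\iota(x)=[x](x)=x$, and the function $o$ is constant;
\item[(N2)] $f([\tau](x))=[f(\tau)](x)$ for each term $f(\tau)$;
\item[(N3)] $P_\alpha(x)\leftrightarrow\iota([\tau](x))=[\tau'](x)$ if $\alpha$ is $\tau=\tau'$;
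\item[(N4)] $P_\alpha(x)\leftrightarrow P([\tau](x))$ if $\alpha$ is $P(\tau)$;
\item[(N5)] $\theta$ holds with each $\alpha$ replaced by $P_\alpha(x)$.
\end{enumerate}
Each equation in (N2) and (N3) has the form $g(f(x))=h(x)$ with three distinct symbols $f,g,h$.

\paragraph{Layers.}
A colour is a layer together with a truth assignment to all unary predicates. One layer, denoted $*$, is the hub. For every other layer $i$, put $(i,*)$ and $(*,i)$ into $\Lambda$. Let $\psi$ require that $R$ is symmetric between $L_i$ and $L_*$, and that it preserves the truth assignment there. Every layer is then matched bijectively with the hub. Through these matchings, each further pair $(i,j)\in\Lambda$ \emph{carries} a function from the hub to itself.

We say that $(i,j,l)$ \emph{commutes} if $R(x,y)\wedge R(y,z)\to R(x,z)$ for all $x\in L_i$, $y\in L_j$, $z\in L_l$. This can be required in $\psi$. Commutation of $(i,j,*)$ says that $(i,j)$ carries the identity.

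For every function symbol $f$ take two layers $S_f,T_f$, and let the pair $(S_f,T_f)\in\Lambda$ carry the interpretation of $f$. For each condition (N2) or (N3), with equation $g(f(x))=h(x)$, take three new layers $i_1,i_2,i_3$. Put the pairs $(i_1,i_2)$, $(i_2,i_3)$, $(i_1,i_3)$ into $\Lambda$. They are to carry $f$, $g$, $h$, respectively. To make such a pair $(i,j)$ carry $f$, add $(S_f,i)$, $(T_f,j)$, $(S_f,j)$ to $\Lambda$ and require that
\[
(S_f,i,*),\qquad(T_f,j,*),\qquad(S_f,T_f,j),\qquad(S_f,i,j)
\]
commute. This says exactly that $(S_f,i)$ and $(T_f,j)$ carry the identity, and that $(S_f,j)$ and $(i,j)$ carry $f$. Since $f,g,h$ are distinct, no pair is used twice.

The five conditions can now be included in $\psi$.
\begin{itemize}
\item For (N1), require that $(S_f,T_f,*)$ commutes for $f=\iota,[x]$, and that $R(x,z)\to R(y,z)$ for $x,y$ in layer $S_o$ and $z$ in layer $T_o$.
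\item For (N2), require that $(i_1,i_2,i_3)$ commutes.
\item For (N3), require $R(x,y)\wedge R(y,z)\to(P_\alpha(x)\leftrightarrow R(x,z))$ for $x,y,z$ in layers $i_1,i_2,i_3$.
\item For (N4), require $R(x,y)\to(P_\alpha(x)\leftrightarrow P(y))$ for $x,y$ in layers $S_{[\tau]},T_{[\tau]}$.
\item (N5) is a condition on colours and $a()$.
\end{itemize}

Let $d$ be the number of layers. A model of this specification is the same as a choice of the hub, a model of $\Theta$ on it, and $d-1$ disjoint copies of the hub with their matchings. So its size is $d\ell$, where $\ell$ is the size of a model of $\Theta$. For each value of $a()$, the number of models on $D_{d\ell}$ is $(d\ell)!/\ell!$ times the number of models of $\Theta$ on $D_\ell$. This proves (b), and it proves (c) with $m(\nu)=d\,k(\nu)^2$. Off the diagonal, only the pairs involving the hub occur in $\Lambda$ in both orders, which gives (a). \qed

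\subsection*{Proof of Theorem~\ref{thm:three}}

Throughout, $n=2m^2$ and $m$ is sufficiently large. Constants in $O(\cdot)$ depend only on the specification. We begin by rounding the sets $A_{x,j}$ to the members of one disjoint family. Call a subset $A$ of a layer \emph{tight} if $\kappa(A)<u^2/100$.

\begin{lemma}\label{lem:round}
Let $I$ be any interpretation with $u\ge1$. There are pairwise disjoint subsets of layers, called \emph{blocks}, and a set $\widehat A$ for each subset $A$ of a layer, with these properties.
\begin{enumerate}
\item[(i)] If $A$ is tight, then $\widehat A$ is a block in the same layer and $|A\sd\widehat A|<u/8$. Otherwise $\widehat A=\emptyset$. In both cases $|A\sd\widehat A|\le110\,\kappa(A)/u$.
\item[(ii)] If $E(y)$ is tight, then $y\in\widehat{E(y)}$.
\item[(iii)] Every block $Q$ satisfies $\bigl||Q|-u\bigr|<u/8$, and $(|Q|-u)^2\le2\kappa(E(y))$ for all $y\in Q$.
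\end{enumerate}
\end{lemma}

\begin{proof}
We work in one layer. Tight sets have size between $0.9u$ and $1.1u$. Go through them in order of nondecreasing $\kappa$, and select a set as a \emph{centre} if it shares fewer than $u/4$ elements with each earlier centre. Distinct centres $C,C'$ then satisfy $|C\sd C'|>1.3u$.

To each tight $A$ assign a centre $C$ with $\kappa(C)\le\kappa(A)$ and $|A\cap C|\ge u/4$, possibly $A$ itself. Summing $|A\sd C|\le|A\sd E(y)|+|C\sd E(y)|$ over $y\in A\cap C$ gives
\begin{equation}\label{eq:centre}
|A\sd C|\le8\kappa(A)/u<0.08u.
\end{equation}
For each centre $C$ define the block
\[
Q_C=\{y:|E(y)\sd C|<u/2\}.
\]
Blocks are disjoint because the centres are more than $u$ apart. An element of $C\setminus Q_C$ contributes at least $u/2$ to the first sum in $\kappa(C)$. An element of $Q_C\setminus C$ contributes more than $0.4u$ to the second. Hence
\begin{equation}\label{eq:block}
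|Q_C\sd C|\le2.5\,\kappa(C)/u.
\end{equation}

For tight $A$ with centre $C$, put $\widehat A=Q_C$. Then $|A\sd\widehat A|\le10.5\,\kappa(A)/u<u/8$. If $A$ is not tight, then $|A|\le u+\sqrt{\kappa(A)}\le110\,\kappa(A)/u$. This proves (i). Statement (ii) follows from (\ref{eq:centre}).

By (\ref{eq:block}) and $\sqrt{\kappa(C)}<u/10$, we have
\[
\bigl||Q_C|-u\bigr|\le1.25\sqrt{\kappa(C)}<u/8.
\]
Let $y\in Q_C$. If $E(y)$ is tight, its centre is $C$, by (ii) and disjointness. So $\kappa(C)\le\kappa(E(y))$, and this inequality also holds if $E(y)$ is not tight. Statement (iii) follows.
\end{proof}

An \emph{error pair} is a pair $(x,y)$ with $y\in A_{x,j}\sd\widehat{A_{x,j}}$ for some slot $(x,j)$. If $H(I)=h$ and $u\ge1$, there are at most $110h/u$ error pairs. We count interpretations by describing them with lists of \emph{items}, each taken from a set of size $n^{O(1)}$.

\begin{lemma}\label{lem:high}
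For $h\ge m^{5/2}$, there are at most $n^{O(h/\sqrt m)}$ interpretations of energy $h$.
\end{lemma}

\begin{proof}
We give a description with $O(h/\sqrt m)$ items. Note that $n\le2h/\sqrt m$. The unary atoms, the loops in $B$ and the value of $a()$ take $O(n)$ items. By (\ref{eq:H1}) there are at most $h/n$ stray arcs. It remains to describe the sets $A_{x,j}$.

If $u\ge\sqrt m$, list the block of each element that lies in one, and the block $\widehat{A_{x,j}}$, if any, of each slot. This takes $O(n)$ items. Then list the at most $110h/\sqrt m$ error pairs.

If $u<\sqrt m$, then (\ref{eq:H1}) gives $h\ge m^3$. There are at most $dn$ slots, so the Cauchy--Schwarz inequality yields
\[
\sum_{(x,j)}|A_{x,j}|\le\sum_{(x,j)}\Bigl(u+\sqrt{\kappa(A_{x,j})}\Bigr)\le dnu+\sqrt{dnh}=O(h/\sqrt m).
\]
In this case we simply list all licensed arcs.
\end{proof}

\begin{lemma}\label{lem:low}
There is a constant $C_0$ with the following property. If $m$ is admissible and $H(I)=h<m^{5/2}$, then $I$ can be reconstructed, by a fixed procedure, from a ground state $I^*$ and a list of at most $C_0h/m$ items. If the list is empty, then $I=I^*$.
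\end{lemma}

\begin{proof}
By (\ref{eq:H1}) we have $4m(u-m)^2\le h$. Since $u-m$ is an integer, it follows that
\begin{equation}\label{eq:ub}
|u-m|\le\min\{m^{3/4},\,h/m\}.
\end{equation}
We also have $e,|b|\le h/n$. Apply Lemma~\ref{lem:round}. There are $O(h/m)$ error pairs, and all blocks have size between $3m/4$ and $2m$.

\emph{Step 1: almost all elements of a block behave alike.}
Call $x\in V$ \emph{sound} if all its sets $A_{x,j}$ are tight. At most $100h/u^2=O(h/m^2)=O(\sqrt m)$ elements of $V$ are not sound. Every sound $x$ lies in the block $\widehat{E(x)}$. The \emph{profile} of $x\in V$ consists of its colour and the sets $\widehat{A_{x,j}}$ for its slots.

Let $x,y$ be sound elements of the same block with different profiles, and suppose that $(x,y)$ is not an error pair. Then $y\in E(x)$, and we claim that $(x,y)$ begins at least $u$ of the triples counted by $H_3$. If the colours differ, every $z\in V$ gives such a triple. Otherwise $\widehat{A_{x,j}}$ and $\widehat{A_{y,j}}$ are different blocks for some $j$. Then $|A_{x,j}\sd A_{y,j}|>7u/4-u/4>u$, which proves the claim. Including the error pairs, there are therefore only $O(h/m)$ ordered pairs of sound elements that share a block and have different profiles.

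Each block $Q$ has at least $m/2$ sound elements. Choose among them an element $x_Q$ whose profile differs from that of as few others as possible. By averaging within each block, the total number of sound elements whose profile differs from that of their $x_Q$ is $O(h/m^2)$. Call an element of $Q$ \emph{regular} if it is sound and has the profile of $x_Q$. All but $O(h/m^2)$ elements of $V$ are regular, and every block contains at least $m/2$ regular elements.

\emph{Step 2: the blocks form a model.}
Define a graph $G$ on the nonempty set of blocks. Give $Q$ the colour of $x_Q$ and the successors $p_j(Q)=\widehat{A_{x_Q,j}}$, and take $a()$ from $I$. By Lemma~\ref{lem:round}(i) and (ii), this is a layered graph. If $x\in Q$ is regular, $y\in Q'$, and $(x,y)$ is neither an error pair nor a stray arc, then $R(x,y)$ holds in $I$ exactly if $R(Q,Q')$ holds in $G$.

Suppose that $\psi$ fails in $G$ at $(Q,Q',Q'')$, where these blocks need not be distinct. There are at least $m^3/8$ triples of regular elements in $Q\times Q'\times Q''$. At most $6\cdot2m\cdot O(h/m)=O(h)$ of them have an error pair or a stray arc in two of their positions. All the others violate $\psi$ in $I$. So $h\ge H_4\ge m^3/8-O(h)$, which contradicts $h<m^{5/2}$. Hence $G$ is a model.

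\emph{Step 3: there are exactly $m$ blocks.}
Lemma~\ref{lem:round}(iii) gives $\sum_Q|Q|(|Q|-u)^2\le2h$, and therefore
\begin{equation}\label{eq:sizes}
\sum_Q\bigl||Q|-u\bigr|\le\sum_Q(|Q|-u)^2=O(h/m).
\end{equation}
Together with (\ref{eq:ub}), this shows that every block has size $m+O(m^{3/4})$. The blocks contain all sound elements, so
\begin{equation}\label{eq:cover}
\sum_Q|Q|=m^2+O(h/m^2).
\end{equation}
The number $m'$ of blocks is thus $m+O(m^{3/4})$. By Step 2 and Proposition~\ref{prop:spec}(b), $m'$ is admissible. But every admissible number other than $m=ds^6$ differs from $m$ by at least $ds^5\ge m^{5/6}$. Hence $m'=m$.

\emph{Step 4: the description.}
From (\ref{eq:sizes}), (\ref{eq:cover}) and $m'=m$ we obtain $m|u-m|=O(h/m)$, and then
\[
\sum_Q\bigl||Q|-m\bigr|=O(h/m).
\]
Partition $D_n$ into the $m$ blocks, $U$, $B\setminus U$, and the rest of $V$. The sizes of these parts differ from $m,\dots,m$, $m$, $m^2-m$ and $0$ by a total of $O(h/m)$. So we can reach exactly these sizes by moving $O(h/m)$ elements. Let $I^*$ be the blow-up of $G$ on the corrected partition. It is a ground state by Lemma~\ref{lem:ground}.

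From $I^*$ one recovers $G$ and the corrected partition, whose classes serve as names for the blocks. The list contains:
\begin{enumerate}
\item each moved element, with its original part;
\item each non-regular element of $V$, with its profile;
\item the error pairs;
\item the stray arcs.
\end{enumerate}
These are $O(h/m)$ items. The first group restores the original partition, and with it the unary atoms and loops on $B$. The second group and $G$ give all profiles. The third then gives all sets $A_{x,j}$, and the fourth gives the remaining arcs. With an empty list, this procedure returns $I^*$.
\end{proof}

To finish the proof of the theorem, let $\mu(m)$ be defined. Then $m$ is admissible, and the number $N_0$ of ground states is at least $1$. By Lemma~\ref{lem:low}, no interpretation has energy $0<h<m/C_0$, and at most $N_0\,n^{O(h/m)}$ have any given energy $m/C_0\le h<m^{5/2}$. Combined with Lemma~\ref{lem:high}, this shows that for every $h\ge m/C_0$ at most $N_0\,n^{O(h/\sqrt m)}$ interpretations have energy $h$.

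Since $n^{O(1/\sqrt m)}$ tends to $1$, this number is at most $N_0\,w^{h/2}$ once $m$ is large in terms of $w$. Energies are integers, so
\[
\sum_{I:\,H(I)>0}w^{-H(I)}\le N_0\sum_{h\ge m/C_0}w^{-h/2}\le N_0\,2^{-cm}
\]
for some $c>0$ depending on $w$. The ground states have total weight $N_0$ and are equally likely. The theorem now follows from Lemma~\ref{lem:ground}. \qed

\begin{thebibliography}{99}
\bibitem{BVGS15} P. Beame, G. Van den Broeck, E. Gribkoff and D. Suciu. Symmetric weighted first-order model counting. In \emph{Proc. PODS}, 2015. arXiv:1412.1505.
\bibitem{DR96} A. Durand and S. Ranaivoson. First-order spectra with one binary predicate. \emph{Theoretical Computer Science} 160, 1996.
\bibitem{GI13} D. Gottesman and S. Irani. The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. \emph{Theory of Computing} 9, 2013.
\bibitem{Gra90} E. Grandjean. First-order spectra with one variable. \emph{Journal of Computer and System Sciences} 40, 1990.
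\bibitem{HHT97} Y. Han, L. Hemaspaandra and T. Thierauf. Threshold computation and cryptographic security. \emph{SIAM Journal on Computing} 26(1):59--78, 1997.
\bibitem{Jae00} M. Jaeger. On the complexity of inference about probabilistic relational models. \emph{Artificial Intelligence} 117, 2000.
\bibitem{Jae15} M. Jaeger. Lower complexity bounds for lifted inference. \emph{Theory and Practice of Logic Programming} 15(2), 2015. arXiv:1204.3255.
\bibitem{KT18} E. Kopczy\'nski and T. Tan. A note on first-order spectra with binary relations. \emph{Logical Methods in Computer Science} 14(2), 2018.
\bibitem{KL18} A. Kuusisto and C. Lutz. Weighted model counting beyond two-variable logic. In \emph{Proc. LICS}, 2018. arXiv:1804.10185.
\bibitem{Kuz26} O. Ku\v{z}elka. Unary functions, automorphisms, and unlabeled first-order model counting. arXiv:2608.30580, 2026.
\bibitem{LL26} H. Li and X. Liu. Turing universality, computability, and incompleteness in hypergraph Tur\'an theory. arXiv:2609.04295, 2026.
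\bibitem{Pei36} R. Peierls. On Ising's model of ferromagnetism. \emph{Proceedings of the Cambridge Philosophical Society} 32, 1936.
\bibitem{RD06} M. Richardson and P. Domingos. Markov logic networks. \emph{Machine Learning} 62, 2006.
\bibitem{VdB11} G. Van den Broeck. On the completeness of first-order knowledge compilation for lifted probabilistic inference. In \emph{Proc. NIPS}, 2011.
\bibitem{VMD14} G. Van den Broeck, W. Meert and A. Darwiche. Skolemization for weighted first-order model counting. In \emph{Proc. KR}, 2014.
\end{thebibliography}

\end{document}
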